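# Limits of Projection Methods Are Exactly Computable for Two Rational Polyhedra but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viscosity method converges to a solution that is specified in advance. We ask whether the limit of a projection method without a viscosity term can also be determined from the data, for polyhedral problems in $\mathbb R^d$. We prove that every convergent orbit of a composition of two piecewise affine gradients of convex functions is eventually a finite sum of geometric sequences. Hence alternating projections between two polyhedra settle on one pair of faces, with no nondegeneracy assumption, and for rational data an algorithm finds the limit exactly. In contrast, there are two subspaces and a polyhedral cone, all rational, for which no algorithm decides whether cyclic projections from a given rational point converge to the nearest common point. We also prove undecidability for the relaxation method for linear inequalities, for the projection method for linear inverse-strongly monotone variational inequalities, and for the Douglas–Rachford method for convex quadratic programs. It persists under every fixed rational damping parameter in $(0,1)$. These negative results concern exact limits, not their approximation.

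## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space, with metric projection $P_C$. Write $F(T)$ for the fixed point set of a mapping $T$. A mapping $A$ is $\varrho$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\varrho\|Ax-Ay\|^2$ for all $x,y$. The associated variational inequality has the solution set

$$\mathrm{VI}(A,C)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.\tag{1.1}$$

The basic method for finding a point of (1.1), or of an intersection $C_1\cap\dots\cap C_m$, is

$$x_{n+1}=\beta x_n+(1-\beta)Tx_n,\qquad 0\le\beta<1,\tag{1.2}$$

with $T=P_C(I-\lambda A)$ or $T=P_{C_m}\cdots P_{C_1}$. We call $\beta$ the damping parameter.

For subspaces, von Neumann [1] and Halperin [2] showed that cyclic projections converge to the solution nearest to $x_0$. In 1954, Agmon [3] and Motzkin and Schoenberg [4] studied successive projections onto half-spaces, known as the relaxation method. Already there, the limit need not be the nearest solution.

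In 2000, Moudafi [5] introduced viscosity approximation, in which a contraction $f$ selects the limit. S. Takahashi and W. Takahashi [6] applied it to equilibrium problems. In 2009, Liu, Zeng and Huang [7] treated a generalized equilibrium problem, a variational inequality and countably many nonexpansive mappings together. For the variational inequality alone, their scheme is

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nP_C(x_n-\lambda_nAx_n).\tag{1.3}$$

Under their parameter conditions, it converges strongly to the point $z=P_Ff(z)$, where $F$ is the solution set, assumed nonempty.

The viscosity term thus does two things: it gives strong convergence, and it identifies the limit. If $F\subset\mathbb R^d$ is a rational polyhedron and $f$ is rational and affine, then $z=P_Ff(z)$ can be solved exactly by inspecting finitely many affine pieces. In $\mathbb R^d$, convergence needs no viscosity term. We ask whether identification does: *can the limit of (1.2) be determined from rational polyhedral data?*

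Theorem 3.1 gives a positive answer for convergent orbits of a composition of two piecewise affine gradients of convex functions. This covers undamped alternating projections, simultaneous projections and the undamped projected gradient method for convex quadratic programs. Theorem 3.2 gives a negative answer for three sets, even if two of them are subspaces. It also gives a negative answer for linear variational inequalities with arbitrarily small asymmetry, and for the Douglas–Rachford method. As a consequence, no algorithm can tell whether deleting the viscosity term from (1.3) changes the limit.

The closest work on the positive side concerns identification of active constraints. Calamai and Moré [8] and Liang, Fadili and Peyré [9] prove finite identification under nondegeneracy assumptions. Without such assumptions, Fadili, Malick and Peyré [10] confine the active set between a smallest and a largest possibility. We show that it actually stops changing for alternating projections, and has eventual period at most two for projected gradients. The proof starts from the classical monotonicity of the power method, whose nonlinear form appears in Boyd [11]. The period-two phenomenon has a discrete antecedent in Goles and Olivos [12]. Our additional step is an exact deflation that removes one direction at a time.

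On the negative side, Baillon, Combettes and Cominetti [13] showed that the limit cycles of three or more projections have no variational characterization. Their result concerns inconsistent problems, whereas our examples are consistent. Neumann [14] proved noncomputability results for general computable nonexpansive mappings. Piecewise affine recurrent networks are known to simulate Turing machines [15, 16], and the case $\beta=0$ of Theorem 3.2(c) is a short step from that fact. Damping requires a slow simulation, for which we adapt the idea of a clock from Branicky [17]. Our reduction to three sets is a rational variant of the dilation of Halmos [18]. Recent universality theorems for nonexpansive networks [19, 20] concern approximation on compact sets, rather than exact limits of orbits. To our knowledge, Theorems 3.1 and 3.2 are otherwise new.

## 2. Preliminaries

We work in Euclidean spaces and use the operator norm for matrices. The $j$th coordinate of $u$ is $u[j]$. Positive parts $u_+$, absolute values and inequalities are taken entrywise, and $\mathbf 1=(1,\dots,1)$. A polyhedron is *rational* if it is given by finitely many rational linear inequalities.

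A continuous mapping $G:\mathbb R^d\to\mathbb R^d$ is *piecewise affine* if $\mathbb R^d$ is covered by finitely many polyhedra with nonempty interior, called pieces, on each of which $G$ is affine. It is *rational* if the pieces and the affine formulas are rational. An algorithm receives $G$ as this finite list.

Let $\mathcal G$ be the class of piecewise affine gradients of convex functions, and let $\mathcal G_h$ consist of its positively homogeneous members. We use three elementary facts.

- (g1) On each piece, $Gx=Sx+c$ with $S$ symmetric and positive semidefinite. If $G\in\mathcal G_h$, then $c=0$.
- (g2) The class $\mathcal G$ is closed under nonnegative linear combinations and under $G\mapsto E^{\mathsf T}G(E\,\cdot+a)+a'$, for any matrix $E$ and vectors $a,a'$.
- (g3) If $C$ is a nonempty polyhedron, then $P_C\in\mathcal G$. Its potential is $\frac12\|x\|^2-\frac12\operatorname{dist}(x,C)^2$, and its pieces are found by enumerating sets of active constraints.

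For rational data, the constructions in (g2) and (g3) are effective and give rational mappings.

A mapping is *averaged* if it equals $(1-\theta)I+\theta N$ with $N$ nonexpansive and $0<\theta<1$.

**Lemma 2.1** (see [21, Chapters 4 and 5]). *Projections are averaged, and so is $I-\lambda A$ if $A$ is $\varrho$-inverse-strongly monotone and $0<\lambda<2\varrho$. Compositions and convex combinations with positive weights of averaged mappings are averaged. If those mappings have common fixed points, these are exactly the fixed points of the resulting mapping. If $T:\mathbb R^d\to\mathbb R^d$ is nonexpansive, $F(T)\ne\emptyset$, and either $T$ is averaged or $\beta>0$, then (1.2) converges to a point of $F(T)$.*

**Lemma 2.2.** *Let $G\in\mathcal G$ and $v\in\mathbb R^d$. There are $G^v\in\mathcal G_h$ and $\varepsilon>0$ such that $G(v+y)=Gv+G^vy$ for $\|y\|\le\varepsilon$. If $G\in\mathcal G_h$, then*

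$$G(tv+y)=tGv+G^vy\quad(t>0,\ \|y\|\le\varepsilon t),\tag{2.1}$$

$$\langle G^vy,v\rangle=\langle Gv,y\rangle\quad(y\in\mathbb R^d).\tag{2.2}$$

*Proof.* Near $v$, only pieces containing $v$ occur, and they coincide there with cones with vertex $v$. So $G(v+y)-Gv$, for small $y$, extends to a positively homogeneous piecewise linear mapping $G^v$.

Let $G=\nabla g$. On any given ball and for small $t>0$, $G^v$ is the gradient of the convex function $t^{-2}(g(v+ty)-g(v)-t\langle Gv,y\rangle)$. Hence $G^v\in\mathcal G_h$.

Homogeneity gives (2.1). For small $y$, the points $v$ and $v+y$ share a piece, so $Gv=Sv$ and $G^vy=Sy$ with $S$ symmetric. This gives (2.2). □

**Lemma 2.3.** *Let $G\in\mathcal G_h$ and $q(x)=\langle Gx,x\rangle$. There is $L>0$ such that*

$$\|Gx\|^2\le Lq(x),\qquad q(x)\le L\|x\|^2,\qquad \langle Gx,y\rangle\le\sqrt{q(x)q(y)}.\tag{2.3}$$

*Moreover, $q(x)=q(y)=\langle Gx,y\rangle$ implies $Gx=Gy$.*

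*Proof.* The first two estimates follow from (g1). Integration along rays shows that $q/2$ is a potential of $G$. Its gradient inequality reads $2\langle Gx,y\rangle\le q(x)+q(y)$. Replacing $y$ by $ty$ and optimizing over $t>0$ gives the third estimate. Under the last hypothesis, $y$ minimizes $q/2-\langle Gx,\cdot\rangle$, so $Gy=Gx$. □

The next lemma is standard for linear recurrences.

**Lemma 2.4.** *Let $\xi_{k+1}=S\xi_k+c$ in $\mathbb R^d$, where $S,c,\xi_0$ are rational and all eigenvalues of $S$ are real and nonnegative. For each rational polyhedron $D$, the set $\{k:\xi_k\in D\}$ is finite or cofinite and can be computed. If $\{\xi_k\}$ converges, its limit is rational and can be computed.*

*Proof.* Appending a coordinate equal to $1$ makes the recursion linear, with a rational matrix $\hat S$. For $k>d$, any rational affine function of $\xi_k$ equals $\sum_jp_j(k)\mu_j^k$. Here the $\mu_j$ are distinct positive algebraic numbers, the $p_j$ are polynomials with real algebraic coefficients, and all are computable. Either this sum vanishes identically, or its dominant term determines its sign beyond a computable index. This proves the first assertion.

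Next decompose $(\xi_0,1)$ along the complementary rational invariant subspaces $\ker(\hat S-I)^{d+1}$ and $\operatorname{ran}(\hat S-I)^{d+1}$. In a convergent orbit, the first component is polynomial in $k$ and therefore constant. The second tends to a fixed vector of $\hat S$ in the second subspace, hence to $0$. So the first component gives the limit. □

**Lemma 2.5.** *If $W_0$ is a square matrix and the spectral radius of $|W_0|$ is less than $\eta$, then $\|\Theta W_0\Theta^{-1}\|<\eta$ for some rational diagonal matrix $\Theta$ with positive diagonal.*

*Proof.* Put $P=|W_0|$ and choose $\eta'$ strictly between its spectral radius and $\eta$. The vectors $a=(\eta'I-P)^{-1}\mathbf 1$ and $b=(\eta'I-P^{\mathsf T})^{-1}\mathbf 1$ are positive, with $Pa\le\eta'a$ and $P^{\mathsf T}b\le\eta'b$. Take $\Theta=\operatorname{diag}\sqrt{b[j]/a[j]}$. Schur's test with weights $\sqrt{a[j]b[j]}$ gives $\|\Theta W_0\Theta^{-1}\|\le\eta'$. Now perturb $\Theta$ to a rational matrix. □

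A *counter machine* has finitely many labels and finitely many counters with nonnegative integer values. One label is the halting label. Every other label $i$ carries an instruction of one of two kinds:

- increase counter $\nu$ by one and go to $i'$;
- if counter $\nu$ is zero, go to $i''$; otherwise decrease it by one and go to $i'$.

**Lemma 2.6** (see [22]). *There is a counter machine $\mathcal M$ for which no algorithm decides, from the initial counter values, whether $\mathcal M$ halts.*

## 3. Main Results

We first treat compositions of two gradient mappings.

**Theorem 3.1.** *Let $G_0,G_1\in\mathcal G$ act on $\mathbb R^d$, and suppose that $x_n=(G_1G_0)^nx_0$ converges to $z$.*

*(a) There are $r\le d$, numbers $\mu_1,\dots,\mu_r\in(0,1)$ and vectors $w_j,w_j'$ such that, for all large $n$,*

$$x_n=z+\sum_{j=1}^r\mu_j^nw_j,\qquad G_0x_n=G_0z+\sum_{j=1}^r\mu_j^nw_j'.\tag{3.1}$$

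*(b) For every polyhedron $D$, each of the sets $\{n:x_n\in D\}$ and $\{n:G_0x_n\in D\}$ is finite or cofinite.*

*(c) If $G_0,G_1,x_0$ are rational, then $z$ is rational. A single algorithm computes $z$ from these data, and also computes the sets in (b) for any rational $D$.*

*Proof. Step 1: the homogeneous case.* Let $G_0,G_1\in\mathcal G_h$, put $G_{n+2}=G_n$, and consider any sequence $\xi_{n+1}=G_n\xi_n$, convergent or not. Let $r(G_0)$ be the dimension of the span of the range of $G_0$. We claim that, for large $n$,

$$\xi_n=\sum_{j=1}^r\sigma_j^nw_{j,n},\qquad r\le r(G_0),\quad\sigma_j>0,\quad w_{j,n+2}=w_{j,n}.\tag{3.2}$$

We use induction on $r(G_0)$. The claim is trivial if some $\xi_n$ vanishes, and this covers $r(G_0)=0$. So assume that none vanishes.

Put $q_n(x)=\langle G_nx,x\rangle$ and $a_n=q_n(\xi_n)=\langle\xi_n,\xi_{n+1}\rangle$. By (2.3), with a common constant $L$,

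$$0<\|\xi_{n+1}\|^2\le La_n,\qquad a_{n+1}\le L^2a_n,\qquad a_{n+1}=\langle G_n\xi_n,\xi_{n+2}\rangle\le\sqrt{a_na_{n+2}}.$$

Thus $a_{n+1}/a_n$ is nondecreasing and has a limit $\sigma^2$, with $0<\sigma<\infty$. In particular,

$$a_{n+1}\le\sigma^2a_n\quad\text{for all }n.\tag{3.3}$$

The vectors $\hat\xi_n=\xi_n/\sqrt{a_n}$ are bounded, since $\|\hat\xi_n\|^2\le La_{n-1}/a_n\le La_0/a_1$ for $n\ge1$. Choose even indices $n_k\to\infty$ such that $\hat\xi_{n_k+i}\to p_i$ for $i=0,1,2$. Passing to the limit gives

$$G_0p_0=\sigma p_1,\qquad G_1p_1=\sigma p_2,\qquad q_0(p_0)=q_0(p_2)=1,$$

$$\langle G_0p_0,p_2\rangle=\lim_{n\to\infty}\frac{a_{n+1}}{\sqrt{a_na_{n+2}}}=1.$$

By Lemma 2.3, $G_0p_2=G_0p_0$. Set $v_0=p_2$, $v_1=p_1$ and $v_{n+2}=v_n$. Then

$$G_nv_n=\sigma v_{n+1},\qquad\langle v_n,v_{n+1}\rangle=1/\sigma.\tag{3.4}$$

We now remove this pair of directions. Let

$$\Pi_nx=x-\sigma\langle x,v_{n+1}\rangle v_n,\qquad \widetilde G_n=\Pi_n^{\mathsf T}G_n^{v_n}\Pi_n\in\mathcal G_h.$$

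The mapping $\Pi_n$ projects onto $v_{n+1}^\perp$ along $v_n$. By (2.2) and (3.4), $G_n^{v_n}$ sends $v_{n+1}^\perp$ into $v_n^\perp$, and $\Pi_n^{\mathsf T}$ is the identity on $v_n^\perp$. Therefore $\widetilde G_n=G_n^{v_n}\Pi_n$.

The range of $\widetilde G_0$ lies in the span of the range of $G_0$ and is orthogonal to $v_0$. That span contains $v_1$, which is not orthogonal to $v_0$. Hence

$$r(\widetilde G_0)<r(G_0).\tag{3.5}$$

Write $\xi_n=t_nv_n+y_n$ with $y_n=\Pi_n\xi_n$. Take $\varepsilon$ such that (2.1) holds for both $(G_0,v_0)$ and $(G_1,v_1)$. Whenever

$$t_n>0,\qquad\|y_n\|\le\varepsilon t_n,\tag{3.6}$$

we have $\xi_{n+1}=\sigma t_nv_{n+1}+\widetilde G_ny_n$, and therefore

$$t_{n+1}=\sigma t_n,\qquad y_{n+1}=\widetilde G_ny_n,\qquad a_n=t_n^2+b_n,\quad\text{where }b_n=\langle\widetilde G_ny_n,y_n\rangle.\tag{3.7}$$

Let $L'$ be a constant in (2.3) for both $\widetilde G_0$ and $\widetilde G_1$, and put $\varepsilon'=\varepsilon\min\{1,\sigma/L'\}$. Since $\hat\xi_{n_k+2}\to v_0$, there is an even $N$ with $t_N>0$ and $\|y_N\|\le\varepsilon't_N$.

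Suppose that (3.6) holds at $N,\dots,n$. Then $t_n=\sigma^{n-N}t_N$, so (3.3) and (3.7) imply $b_n/t_n^2\le b_N/t_N^2\le L'\varepsilon'^2$. Consequently,

$$\frac{\|y_{n+1}\|^2}{t_{n+1}^2}\le\frac{L'b_n}{\sigma^2t_n^2}\le\frac{L'^2\varepsilon'^2}{\sigma^2}\le\varepsilon^2.$$

Thus (3.6) and (3.7) hold for every $n\ge N$. By (3.5), the induction hypothesis applies to $\{y_n\}_{n\ge N}$. Adding the term $\sigma^{n-N}t_Nv_n$ proves (3.2).

*Step 2: proof of (a) and (b).* By continuity, $G_1G_0z=z$. Interlace the sequences $x_n-z$ and $G_0x_n-G_0z$, both of which tend to zero. By Lemma 2.2, a tail of the resulting sequence is generated alternately by $G_0^z$ and $G_1^{G_0z}$.

Apply (3.2), put $\mu_j=\sigma_j^2$, and merge equal bases. Since the sums tend to zero, the coefficients of bases $\mu_j\ge1$ vanish. This proves (a).

By (3.1), every affine function of $x_n$, or of $G_0x_n$, is eventually positive, eventually negative or eventually zero. This proves (b).

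*Step 3: proof of (c).* For $N=0,1,2,\dots$, examine every pair of pieces $D_0$ of $G_0$ and $D_1$ of $G_1$. Let $A_ix=S_ix+c_i$ be the corresponding formulas, and put $\zeta_k=(A_1A_0)^kx_N$. Test whether

$$\zeta_k\in D_0\cap A_0^{-1}(D_1)\quad\text{for all }k\ge0.\tag{3.8}$$

The matrix $S_1S_0$ has the same eigenvalues as $S_0^{1/2}S_1S_0^{1/2}$, so they are real and nonnegative. By Lemma 2.4, the test is effective.

If (3.8) holds, then $\zeta_k=x_{N+k}$ for all $k$, and Lemma 2.4 yields everything required in (c). Finally, some test succeeds. Indeed, some piece contains $x_n$ for infinitely many $n$, hence for all large $n$ by (b), and the same is true of $G_0x_n$. □

For a convex function $\varphi$, let $\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1}$. The Douglas–Rachford method [23] for minimizing $\varphi$ over $C$ is (1.2) with $\beta=1/2$ and $T=(2\operatorname{prox}_\varphi-I)(2P_C-I)$.

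**Theorem 3.2.** *Let $\beta\in[0,1)$ be rational and let $\eta>0$. Consider the following types of mappings.*

*(a) $T=P_{C_3}P_{C_2}P_{C_1}$, where $C_1,C_2$ are subspaces and $C_3$ is a polyhedral cone.*

*(b) $T$ is a finite product of projections onto closed half-spaces through the origin.*

*(c) $T=P_C(I-A)$, where $C$ is a polyhedral cone and $A$ is a $\frac34$-inverse-strongly monotone matrix with $\|A-A^{\mathsf T}\|\le\eta$.*

*(d) $T=(2\operatorname{prox}_\varphi-I)(2P_C-I)$, where $C$ is a polyhedral cone and $\varphi$ is a convex quadratic form. In this case assume $\beta>0$.*

*For each type there are a dimension $d$ and one mapping $T$ on $\mathbb R^d$ of that type, with rational data, with the following properties. The set $F(T)$ is a ray, and (1.2) converges to a point of $F(T)$ from every starting point. No algorithm decides, given $x_0\in\mathbb Q^d$, whether the limit equals $P_{F(T)}x_0$.*

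*Proof. Step 1: encoding the machine.* Take $\mathcal M$ from Lemma 2.6. Encode a configuration with label $i$ and counter values $m_\nu$ by

$$c=e_i+\sum_\nu m_\nu f_\nu,$$

where the $e_i$ and $f_\nu$ are distinct standard basis vectors. To an increment instruction at $i$ associate the term $(e_{i'}-e_i+f_\nu)\,c[i]_+$. To a test instruction associate

$$(e_{i'}-e_i-f_\nu)\,c[i]_++(e_{i''}-e_{i'}+f_\nu)\,(c[i]-m_\nu)_+.$$

Adding all these terms to $c$ performs one step of $\mathcal M$, and leaves halting configurations unchanged. So the successive configurations satisfy

$$c^{k+1}=c^k+\Delta(\Lambda c^k)_+\tag{3.9}$$

for fixed integer matrices $\Delta,\Lambda$. All entries of $\Lambda c^k$ are integers not exceeding $1$.

*Step 2: a slow simulation.* Let $\Gamma\ge1$ be an integer bounding the absolute row sums of $\Lambda\Delta$, and put $M=1024\Gamma^2$. Take $0<\omega\le1/M$ with rational sine and cosine; arbitrarily small such $\omega$ exist. Choose rational numbers

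$$h\in[M\omega,\,2M\omega],\qquad\delta\in\Big[\frac{M\omega}{128\Gamma},\,\frac{M\omega}{64\Gamma}\Big].$$

Put $\chi(s)=s_+-(s-1)_+$, and define a clock by

$$\gamma_n=\cos n\omega,\qquad s_n=\sin n\omega,\qquad p_n=\chi(Ms_{n+1})-\chi(Ms_n).$$

Note that $|p_n|\le h$. Starting from $c_0=c^0$ and $b_0=\Lambda c^0$, let

$$\begin{aligned}
g_n&=4h\big(b_n+(\gamma_n-\tfrac32)\mathbf 1\big),\\
c_{n+1}&=c_n+\Delta\big((g_n+p_n\mathbf 1)_+-(g_n)_+\big),\\
b_{n+1}&=b_n+\delta(\Lambda c_n-b_n).
\end{aligned}\tag{3.10}$$

Call $(g_n[j]+p_n)_+-g_n[j]_+$ the $j$th flux. It equals $p_n$ if $g_n[j]\ge0$ and $p_n\ge0$. It equals $0$ if $p_n=0$ or $g_n[j]\le-h$.

Let $\theta=\arcsin(1/M)\le2/M$. For $k\ge0$, let $I_k$ be the set of $n\ge0$ for which $[n\omega,(n+1)\omega]$ meets $(2k\pi,2k\pi+\theta)$. These intervals lie in $[2k\pi-1/M,\,2k\pi+3/M]$, where the sine is increasing. Hence

$$|I_k|\le\frac4{M\omega},\qquad\sum_{n\in I_k}p_n=1,\qquad p_n\ge0\ \text{ and }\ \gamma_n\ge\tfrac78\quad(n\in I_k).\tag{3.11}$$

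At least $4/\omega$ indices lie between $I_k$ and $I_{k+1}$. At each of them, either $p_n=0$ or $n\omega$ is within $3/M$ of an odd multiple of $\pi$. In the latter case $\gamma_n<0$.

We claim that, at the first index $n$ of $I_k$,

$$c_n=c^k,\qquad\|b_n-\Lambda c^k\|_\infty\le\tfrac1{16},\qquad b_n\le\mathbf 1.\tag{3.12}$$

This holds for $k=0$, since $I_0$ begins at $0$. Assume it for $k$.

As long as $c_n$ lies on the segment $[c^k,c^{k+1}]$, we have $\Lambda c_n\le\mathbf 1$ and $\|\Lambda c_n-\Lambda c^k\|_\infty\le\Gamma$. So $b_n\le\mathbf 1$ persists, and each step increases $\|b_n-\Lambda c^k\|_\infty$ by at most $\delta\Gamma$. During $I_k$, and immediately after it, this error is therefore at most $\frac1{16}+\delta\Gamma|I_k|\le\frac18$. For $n\in I_k$ there are two cases.

- If $(\Lambda c^k)[j]=1$, then $g_n[j]\ge4h(\frac78+\frac78-\frac32)>0$, and the $j$th flux is $p_n$.
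- If $(\Lambda c^k)[j]\le0$, then $g_n[j]\le4h(\frac18+1-\frac32)<-h$, and the $j$th flux is $0$.

Thus $c_{n+1}=c_n+p_n(c^{k+1}-c^k)$. By (3.11) and induction on $n$, the point $c_n$ stays on the segment and equals $c^{k+1}$ immediately after $I_k$. At that moment $\|b_n-\Lambda c^{k+1}\|_\infty\le2\Gamma$.

Between $I_k$ and $I_{k+1}$, either $p_n=0$ or $g_n\le-2h\mathbf 1$. So $c_n$ is constant, and $b_n\le\mathbf 1$ persists. At the start of $I_{k+1}$, the error is at most

$$2\Gamma(1-\delta)^{4/\omega}\le2\Gamma e^{-32\Gamma}\le\tfrac1{16}.$$

This proves (3.12) for all $k$. In particular, the coordinate of $c_n$ belonging to the halting label is positive for some $n$ if and only if $\mathcal M$ halts.

*Step 3: a network with small weights.* We construct a rational $m\times m$ matrix $W$ with $\|W\|\le\eta_0:=\min\{1/16,\eta/2\}$. From each input of $\mathcal M$ we compute a rational $u_0\ge0$ with $u_0[1]=0$, such that the sequence

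$$u_{n+1}=\beta u_n+(1-\beta)(Wu_n)_+\tag{3.13}$$

satisfies

$$\mathcal M\text{ halts}\iff(Wu_n)[1]>0\text{ for some }n.\tag{3.14}$$

Put $v_n=(1,\gamma_n,s_n,p_n,b_n,c_n)$. The pair $(\gamma_n,s_n)$ evolves by a rational rotation, and

$$p_{n+1}=p_n+\chi(Ms_{n+2})-2\chi(Ms_{n+1})+\chi(Ms_n),$$

where $s_{n+1},s_{n+2}$ are rational linear functions of $(\gamma_n,s_n)$. Express constants through the first coordinate of $v_n$. In each linear increment, write every variable $y$ as $y_+-(-y)_+$. Together with (3.10), this gives

$$v_{n+1}=v_n+B(Ev_n)_+\tag{3.15}$$

with rational matrices $B,E$ independent of the input.

We enlarge these matrices without changing (3.15). Add a first row to $E$ that reads the halting coordinate, paired with a zero column of $B$. Also add all positive and negative standard basis vectors as columns of $B$, paired with zero rows of $E$. Then we can compute a rational $\tilde u_0\ge0$ with $\tilde u_0[1]=0$ and $B\tilde u_0=v_0$.

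Suppose that $\beta>0$. The recursion $\tilde u_{n+1}=\tilde u_n+(EB\tilde u_n)_+$ gives $B\tilde u_n=v_n$. Hence $\beta^n\tilde u_n$ satisfies (3.13) and (3.14) with the matrix $W_0=\frac{\beta}{1-\beta}EB$.

The entry $(i,j)$ of $|B||E|$ is the total absolute weight with which variable $j$ enters the increment of variable $i$. This matrix is block triangular for the four groups

$$1;\qquad(\gamma,s);\qquad p;\qquad(b,c).$$

Its diagonal blocks are $0$, $O(\omega)$, $0$ and $O(h+\delta)=O(\omega)$, with constants depending only on $\mathcal M$. The matrices $|E||B|$ and $|B||E|$ have the same spectral radius. So, for small $\omega$, the spectral radius of $|W_0|$ is less than $\eta_0$.

Take $\Theta$ from Lemma 2.5. Since $\Theta$ commutes with taking positive parts, $W=\Theta W_0\Theta^{-1}$ and $u_n=\beta^n\Theta\tilde u_n$ have the required properties.

If $\beta=0$, write $v_n=(v_n)_+-(-v_n)_+$ in (3.15) to obtain $v_{n+1}=B'(E'v_n)_+$, where $B',E'$ extend $B,E$. Pad $\tilde u_0$ with zeros and let $\tilde u_{n+1}=(E'B'\tilde u_n)_+$. Then $B'\tilde u_n=v_n$. Take $W=\kappa E'B'$ and $u_n=\kappa^n\tilde u_n$ for a sufficiently small rational $\kappa>0$.

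*Step 4: realization by projections.* Let $e$ denote the last standard basis vector of $\mathbb R^d$. For each type we construct $T$ and a rational linear mapping $J:\mathbb R^m\to e^\perp$ such that:

- (P1) $F(T)=\mathbb R_+e$, and Lemma 2.1 gives convergence of (1.2).
- (P2) $\langle Tx,e\rangle\ge\langle x,e\rangle$ for all $x$.
- (P3) $TJu=J(Wu)_+$ if $(Wu)[1]\le0$, while $\langle TJu,e\rangle>0$ if $(Wu)[1]>0$.

These properties finish the proof. Indeed, take $x_0=Ju_0$, so that $P_{F(T)}x_0=0$. If $\mathcal M$ does not halt, then $x_n=Ju_n\in e^\perp$ for all $n$, and the limit is $0$. If $\mathcal M$ halts, then $\langle x_n,e\rangle$ becomes positive and never decreases, so the limit is not $0$. Lemma 2.6 now applies.

All four constructions use the cone

$$D=\{(u,t)\in\mathbb R^m\times\mathbb R:\ u\ge0,\ t\ge u[1]\}.$$

If $y[1]\le0$, then $P_D(y,0)=(y_+,0)$. If $y[1]>0$, the last coordinate of $P_D(y,0)$ is $y[1]/2$.

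For (P2), observe that $K+e\subset K$ implies $\langle P_Kx-x,e\rangle\ge0$. Every set below has this property, and every other factor of $T$ preserves the last coordinate.

*Type (a).* Put $Z=8W-I$, so that $\|Z\|\le3/2$. The rational matrix $3I-Z^{\mathsf T}Z$ is positive definite. By rational diagonalization of quadratic forms and the four-square theorem, it equals $R^{\mathsf T}R$ for a rectangular rational matrix $R$. Define $V_1u=(u,Zu,Ru)$ and $V_2u=(u,u,0)$. Then

$$V_1^{\mathsf T}V_1=4I,\qquad V_2^{\mathsf T}V_2=2I,\qquad V_2^{\mathsf T}V_1=8W.$$

Let

$$C_i=\operatorname{ran}V_i\times\mathbb R\ \ (i=1,2),\qquad C_3=\{(u,0,0,t):(u,t)\in D\},\qquad Ju=(u,0,0,0).$$

We have $P_{C_1}Ju=(\frac14V_1u,0)$ and $P_{C_2}P_{C_1}Ju=(V_2Wu,0)=(Wu,Wu,0,0)$. This gives (P3). Since $C_1\cap C_2\cap C_3=\mathbb R_+e$, (P1) holds.

*Type (b).* The projection onto a rational subspace is a product of projections onto rational hyperplanes with mutually orthogonal normals. The projection onto a hyperplane is the product of the projections onto its two sides. In this way apply successively $P_{C_1}$, $P_{C_2}$ and the projection onto $\{(u,0,0,t):u\in\mathbb R^m,\ t\in\mathbb R\}$. Then project onto each half-space $u[j]\ge0$, and finally onto $t\ge u[1]$.

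Before the last projection, $Ju$ has become $J(Wu)_+$, so (P3) holds. The intersection of all the half-spaces is again $\mathbb R_+e$.

*Type (c).* Let $C=D$, $A(u,t)=(u-Wu,0)$ and $Ju=(u,0)$. Then $\|A-A^{\mathsf T}\|\le\eta$. For $x=(u,t)$,

$$\langle Ax,x\rangle\ge\tfrac{15}{16}\|u\|^2\ge\tfrac{15}{16}\big(\tfrac{16}{17}\big)^2\|Ax\|^2\ge\tfrac34\|Ax\|^2.$$

Thus $T$ is averaged. Testing (1.1) with $v=0$ shows that $F(T)=\mathrm{VI}(A,D)=\mathbb R_+e$. Since $T(u,t)=P_D(Wu,t)$, (P3) holds.

*Type (d).* Work in $(\mathbb R^m)^4\times\mathbb R$. Put $Uy=(y,y,y,y)$, $Vy=(y,y,-y,-y)$ and

$$\Sigma=\tfrac14\big(UWV^{\mathsf T}+VW^{\mathsf T}U^{\mathsf T}\big),\qquad Q=(I-\Sigma)(I+\Sigma)^{-1}.$$

The matrix $\Sigma$ is symmetric with $\|\Sigma\|\le1/8$, so $Q$ is rational, symmetric and positive definite. For $\varphi(z,t)=\frac12\langle Qz,z\rangle$, we obtain $(2\operatorname{prox}_\varphi-I)(z,t)=(\Sigma z,t)$. Let

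$$C=\{(z_1,z_2,z_3,z_4,t):(z_1,t)\in D,\ z_3\le0,\ z_4=0\},\qquad Ju=(UWu,0).$$

If $y=Wu$ and $y[1]\le0$, then

$$(2P_C-I)Ju=(z,0),\qquad z=(|y|,\,y,\,-|y|,\,-y).$$

Here $U^{\mathsf T}z=0$ and $V^{\mathsf T}z=4y_+$. Therefore $TJu=(UWy_+,0)=Jy_+$. If $y[1]>0$, the last coordinate of $TJu$ is $y[1]$. This proves (P3).

Finally, $T$ is nonexpansive, and $2P_C-I$ does not increase norms. Since $\|\Sigma\|<1$, the equation $Tx=x$ forces $(2P_C-I)x$, and hence $x$, to be a multiple of $e$. As $T(te)=|t|e$, we get $F(T)=\mathbb R_+e$, which is also the set of minimizers of $\varphi$ over $C$. Since $\beta>0$, (P1) follows. □

We now draw three consequences.

**Corollary 3.3.** *Each of the following methods in $\mathbb R^d$ converges from every starting point. For rational data, its limit is rational and can be computed exactly.*

*(i) Alternating projections $x_{n+1}=P_{C_2}P_{C_1}x_n$ between two nonempty polyhedra, which need not intersect. Moreover, the smallest faces of $C_1$ and $C_2$ containing $P_{C_1}x_n$ and $x_{n+1}$, respectively, are eventually constant.*

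*(ii) The method (1.2) with $T$ a convex combination, with positive weights, of projections onto finitely many polyhedra with a common point.*

*(iii) The projected gradient method $x_{n+1}=P_C(x_n-\lambda(Qx_n+b))$, where $C$ is a polyhedron, $Q$ is symmetric and positive semidefinite, the quadratic program has a solution, $\lambda>0$ and $\lambda\|Q\|<2$. Moreover, the smallest face of $C$ containing $x_n$ is eventually periodic with period at most two. It is eventually constant if $\lambda\|Q\|\le1$.*

*Proof.* Convergence follows from Lemma 2.1. In (i), a fixed point exists because the polyhedron $C_2-C_1$ is closed, so the distance between the two sets is attained.

Now apply Theorem 3.1, using (b) for each of the finitely many faces. In (i), take $G_0=P_{C_1}$ and $G_1=P_{C_2}$. In (ii), take $G_0=\beta I+(1-\beta)T$ and $G_1=I$.

In (iii), put $S=I-\lambda Q$, $a=-\lambda b$ and $G_1=P_C$. If $\lambda\|Q\|\le1$, take $G_0x=Sx+a$. In general take $G_0x=SP_C(Sx+a)+a$, which belongs to $\mathcal G$ by (g2). Then $x_{n+2}=G_1G_0x_n$, and the theorem applies to the even and odd subsequences. □

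**Corollary 3.4.** *For finitely many rational polyhedra with a common point, the limit of cyclic projections from a rational point is rational. However, for the three sets of Theorem 3.2(a) with $\beta=0$, no computable function of the starting point bounds the denominators of the limit.*

*Proof.* Let $z$ be the limit. The intermediate points of each cycle also tend to $z$. So, from some cycle $N$ on, every constraint that is active at the output of its projection is active at $z$. Hence $z-x_N$ lies in the span of the normals active at $z$. It follows that $z$ is the orthogonal projection of $x_N$ onto the rational affine subspace where those constraints are equalities. Thus $z$ is rational.

Suppose that a bound $q$ on the denominators could be computed. For $x_0=Ju_0$, run the iteration until $\langle x_n,e\rangle>0$ or $\|x_n\|<1/q$. One of these events occurs. The first implies $z\ne0$. The second implies $\|z\|<1/q$, because $\|x_n\|$ is nonincreasing, and hence $z=0$. This would decide whether $\mathcal M$ halts. □

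**Corollary 3.5.** *Let $\beta\in(0,1)$ be rational, and let $C,A$ be as constructed for Theorem 3.2(c). For $x_0\in C\cap\mathbb Q^d$, consider*

$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)\big(\beta x_n+(1-\beta)P_C(x_n-Ax_n)\big).\tag{3.16}$$

*This sequence converges both for $\alpha_n=1/(n+2)$ and for $\alpha_n=0$. No algorithm decides from $x_0$ whether the two limits coincide.*

*Proof.* For $\alpha_n=1/(n+2)$, (3.16) is (1.3) with $f\equiv x_0$ and $\lambda_n=1<2\cdot\frac34$. We have $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\to\beta\in(0,1)$ and $\mathrm{VI}(A,C)\ne\emptyset$. Under these conditions, [7, Corollary 3.2] gives convergence to $P_{\mathrm{VI}(A,C)}x_0$. For $\alpha_n=0$, apply Theorem 3.2(c), whose starting points $(u_0,0)$ belong to $C$. □

**Remark 3.6.** Our results complement the convergence theorem of Liu, Zeng and Huang [7] in three respects.

1. Their viscosity term has a provable role even in finite dimensions. It replaces a limit that cannot in general be computed exactly by one that can.
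2. Passing from gradients to general inverse-strongly monotone mappings changes what is computable. For $\beta=0$, the problem in Theorem 3.2(c) is decidable whenever $A$ is symmetric, by Corollary 3.3(iii). It becomes undecidable with arbitrarily small asymmetry.
3. The choice of method matters as well. Exact limits are computable for simultaneous projections and projected gradients. They are not computable for cyclic projections and the Douglas–Rachford method on the same classes of problems.

**Remark 3.7.** The limits in Theorem 3.2 can be approximated to any prescribed accuracy, because Fejér monotonicity gives $\|x_n-z\|\le2\operatorname{dist}(x_n,F(T))$. We have not optimized the dimension in that theorem, and we give no running-time bound for the algorithm in Theorem 3.1. The final faces in Corollary 3.3 need not be the smallest faces containing the limit. Damped alternating projections between two general polyhedra, and the Douglas–Rachford method for two polyhedra without a quadratic objective, are not settled here.
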